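# The Optimal Distribution Bound for Interval Minmax Regret Paths, Trees, Assignments and Cuts: Almost-Linear-Time Approximation and Equivalence with Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every probability distribution over the scenarios of a minmax regret problem gives a lower bound on the optimal regret. For interval data, Chassein and Goerigk optimized this bound over pairs of complementary scenarios with fast, strongly polynomial algorithms. The optimum $Z$ over all distributions can be almost twice as large. It is also the optimal regret of a randomized decision. So far, computing it has required general linear programming, or a double oracle method without a polynomial time bound.

We show that $Z$ can be approximated within any constant factor $1+\varepsilon$ in almost-linear time for the shortest path, minimum spanning tree, assignment and minimum $s$–$t$ cut problems. Costs are integers, which enter the running time polylogarithmically. For paths and cuts, graphs are directed and costs are nonnegative. The algorithms are randomized, except for spanning trees.

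We complement this with two limits. For each of the four problems, $Z$ can be computed exactly in strongly polynomial time if and only if linear programming can be solved in strongly polynomial time. If a general feasible set on $n$ elements is accessible only through a solver for the nominal problem, then two calls determine $Z$ within a factor of 2, every smaller constant factor needs $\Omega(n)$ calls, and $O(n\log^4 n)$ calls suffice for every constant factor above 1.

## 1 Introduction

In minmax regret optimization, a solution is chosen before its costs are known and is then compared with the best solution in hindsight. With interval costs, this turns many easy network problems into strongly NP-hard ones; see the survey [2]. The solution for the interval midpoints is a 2-approximation [16], and constant-factor inapproximability results have recently appeared [21]. Lower bounds are therefore needed, both to certify heuristic solutions and to drive branch and bound.

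Chassein and Goerigk [5] observed that every distribution over the scenarios yields such a bound, and asked how to choose the distribution. They restricted attention to two equally likely, complementary scenarios. The best choice is then found by selecting two solutions with a surcharge on their common elements. They solved this problem in strongly polynomial time for paths, trees, assignments and cuts.

The restriction can cost a factor arbitrarily close to 2. The best bound $Z$ over all distributions is the value of a zero-sum game. Mastin, Jaillet and Chin [18] showed that it equals the minmax regret of a lottery over solutions, which is the linear relaxation of the minmax regret problem. They computed it with the ellipsoid method. Gilbert and Spanjaard [9] related $Z$ to the bound of [5] and gave a double oracle algorithm, for which they established finite convergence. The computational cost matters in practice: on the largest instances in [5], the linear relaxation could not be solved within the time limit.

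In this paper we determine how much of the efficiency of the two-scenario bound carries over to the optimal bound. For a graph with $n$ edges, we compute $Z$ and a near-optimal lottery, given by its marginals, within a factor $1+\varepsilon$. Up to polylogarithmic factors, the time is $n^{1+o(1)}/\varepsilon$ for assignments and for directed paths and cuts with nonnegative costs, using randomization. For spanning trees it is $n/\varepsilon^3$, deterministically. To our knowledge, no factor below 2 was known in almost-linear time for any of these problems. Strong polynomiality is a different matter: for each of the four problems it is equivalent to strong polynomiality of linear programming, a form of Smale's ninth problem [20]. We also show that, for general feasible sets, no method that only calls a nominal solver can beat the factor 2 with a sublinear number of calls.

Our scheme builds on Sherman's area-convex regularization for games on a simplex and a box [19], see also [15]. Scaling such a game by a 2-approximation was used for matchings in [3]. Here both players range over a combinatorial polytope, and $Z$ can be arbitrarily small compared with the costs and the interval widths. The usual additive guarantees therefore give no relative error. We overcome this by placing a weighted entropy at the midpoint solution and charging its value to the regret against that solution. The resulting subproblems are the surcharge problem of [5] with more than two copies of each element.

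Section 2 fixes the notation. Section 3 presents the approximation scheme, and Section 4 solves its subproblems. Section 5 treats nodes of a branch and bound tree. The two limits are proved in Section 6, and Section 7 concludes.

## 2 Distribution Bounds and Notation

Let $\emptyset\ne\mathcal X\subseteq\{0,1\}^n$ and $Q=\operatorname{conv}\mathcal X$. The nominal problem is

$$\text{(P)}\qquad val^*_c=\min_{x\in\mathcal X}c\cdot x .$$

Costs lie in $\mathcal U=\prod_i[\ell_i,u_i]$. We write $d=u-\ell$ and $\hat c=(\ell+u)/2$, and denote the componentwise product by $\circ$. A midpoint solution $x_{mid}$ is an optimal solution of (P) for $\hat c$.

A lottery over $\mathcal X$ with marginal vector $p\in Q$ has worst-case expected regret

$$Reg(p)=\max_{c\in\mathcal U}\,(c\cdot p-val^*_c).$$

We represent lotteries by their marginals throughout. The minmax regret is $OPT=\min_{x\in\mathcal X}Reg(x)$. A distribution $P$ of a random scenario $C\in\mathcal U$ gives the bound of [5],

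$$LB(P)=val^*_{\mathbb E C}-\mathbb E\,val^*_C ,$$

and we set $Z=\sup_P LB(P)$. For $p,q\in Q$ define

$$f(p,q)=\sum_i\big(u_ip_i(1-q_i)-\ell_iq_i(1-p_i)\big)=\ell\cdot p-\ell\cdot q+\sum_i d_ip_i(1-q_i)$$

and

$$g(q)=\min_{p\in Q}f(p,q)=val^*_{u-d\circ q}-\ell\cdot q .$$

The following facts are known [9, 18].

**Lemma 2.1.** *We have $Reg(p)=\max_{q\in Q}f(p,q)=u\cdot p-val^*_{\ell+d\circ p}$ and*

$$Z=\max_{q\in Q}g(q)=\min_{p\in Q}Reg(p)\le OPT.$$

*Proof.* For $y\in\mathcal X$ we have $\max_{c\in\mathcal U}c\cdot(p-y)=f(p,y)$, which gives the first claim. For all $P$ and $p$,

$$LB(P)\le\mathbb E(C\cdot p-val^*_C)\le Reg(p).$$

If $Y\in\mathcal X$ is random with mean $q$, then $C=u-d\circ Y$ satisfies $val^*_C\le\ell\cdot Y$. Its distribution therefore has $LB(P)\ge g(q)$. The minimax theorem gives $\max g=\min Reg$. ∎

**Definition 2.2.** For $0<\varepsilon\le1$, an *$\varepsilon$-certificate* is a pair $p,q\in Q$ with $Reg(p)\le(1+\varepsilon)g(q)$.

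A certificate encloses $Z$ between $g(q)$ and $Reg(p)$, and both values are obtained by solving (P). The ratio $Reg(x_{mid})/g(q)$ is then within $1+\varepsilon$ of the best guarantee that any distribution can give for the midpoint solution.

The distributions in [5] have mean $\hat c$, and this restriction has to be dropped. Consider choosing one of two elements with intervals $[1,1]$ and $[0,k+1]$, where $k\ge1$. Then $Z=k/(k+1)$. Since $val^*_c\ge c_2/(k+1)$, every distribution with mean $\hat c$ has $LB(P)\le1/2$.

## 3 A General Approximation Scheme

Replacing $x_i$ by $1-x_i$ and $[\ell_i,u_i]$ by $[-u_i,-\ell_i]$ leaves $f$ unchanged. If $Reg(x_{mid})=0$, then $Z=0$ and $(x_{mid},x_{mid})$ is a certificate. Otherwise, after complementing variables and scaling costs, we may assume

$$x_{mid}=0,\qquad Reg(0)=1 .$$

**Lemma 3.1.** *Every $p\in Q$ satisfies*

$$\text{(a) } \ell\cdot p\ge-1,\qquad\text{(b) } f(p,0)\ge\tfrac12\,d\cdot p,\qquad\text{(c) } Reg(p)\ge\tfrac12 .$$

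*Proof.* We have $-\ell\cdot p=f(0,p)\le1$, which is (a). Part (b) follows from $f(p,0)=\hat c\cdot p+\frac12d\cdot p$ and $\hat c\cdot p\ge0$. For (c), choose $y\in\mathcal X$ with $f(0,y)=1$. Then $f(p,0)+f(p,y)\ge2\hat c\cdot p+1\ge1$. ∎

Part (c) is the familiar factor 2. Part (b) says that moving away from the midpoint solution creates regret in proportion to the distance moved. We use this distance to define

$$\sigma_i(p)=d_ip_i+\tfrac1n,\qquad h(\sigma)=\sigma\ln(n\sigma)-\sigma+\tfrac1n,\qquad H(p)=\sum_ih(\sigma_i(p)).$$

We have $h(1/n)=0$, $h'(\sigma)=\ln(n\sigma)$ and $h''(\sigma)=1/\sigma$. Together with $t\ln t\ge2t-e$, this gives

$$\max\{0,\,d\cdot p-1\}\le H(p)\le(d\cdot p)\ln(1+n\,d\cdot p).\tag{1}$$

For $z=(p,q)$ and $z'=(p',q')$ in $Q\times Q$, set

$$r(z)=24H(p)+\sum_i\sigma_i(p)q_i^2,\qquad\Delta(z,z')=f(p,q')-f(p',q).$$

Then $r\ge0$ and $r(0)=0$. The function $\Delta$ is antisymmetric and affine in each argument. Part (a) of the next lemma is area convexity in the sense of [19].

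**Lemma 3.2.** *Let $\Psi$ be the sum of $r$ and an affine function on $Q\times Q$.*

*(a) For any $z^1,z^2,z^3$ with average $\bar z$,*

$$\Delta(z^1,z^2)+\Delta(z^2,z^3)+\Delta(z^3,z^1)\le\Psi(z^1)+\Psi(z^2)+\Psi(z^3)-3\Psi(\bar z).$$

*(b) For any $(p,q)$ and $(p',q')$,*

$$\Psi\big(\tfrac{p+p'}2,q\big)+\Psi\big(p,\tfrac{q+q'}2\big)\le\tfrac32\Psi(p,q)+\tfrac12\Psi(p',q').$$

*Proof.* The affine part cancels in both inequalities. We consider one coordinate of $r$ and omit its index.

(a) Let $\alpha=(\sigma^k-\bar\sigma)_k$ and $\beta=(q^k-\bar q)_k$ in $\mathbb R^3$. On the left, the linear terms of $f$ cancel. The coordinate contributes $-\det(\mathbf 1,\alpha,\beta)\le\sqrt3\,\|\alpha\|\|\beta\|$.

Since $\sigma^k\le3\bar\sigma$, the entropy contributes at least $24\|\alpha\|^2/(6\bar\sigma)$ on the right. The other term contributes

$$\sum_k\sigma^k(q^k)^2-3\bar\sigma\bar q^2=\bar\sigma\|\beta\|^2+\sum_k\alpha_k\beta_k(\bar q+q^k)\ge\bar\sigma\|\beta\|^2-2\|\alpha\|\|\beta\| .$$

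As $4\|\alpha\|^2/\bar\sigma+\bar\sigma\|\beta\|^2\ge4\|\alpha\|\|\beta\|$, the total on the right is at least $2\|\alpha\|\|\beta\|$.

(b) Let $\alpha=\sigma'-\sigma$, $\beta=q'-q$ and $\mu=\max\{\sigma,\sigma'\}$. In the right side minus the left side, the entropy contributes at least $24\alpha^2/(8\mu)$. The other term contributes

$$\tfrac14\sigma\beta^2+\tfrac12\alpha\beta(q+q')\ge\tfrac14\mu\beta^2-\tfrac54|\alpha\beta|,$$

where we used $\sigma\ge\mu-|\alpha|$ and $|\beta|\le1$. Finally, $3\alpha^2/\mu+\mu\beta^2/4\ge\sqrt3\,|\alpha\beta|$. ∎

Set $\delta=\varepsilon/14$ and $T=\lceil100\,\delta^{-1}\ln(1+n/\delta)\rceil$. A *$\delta$-minimizer* of a function is a point of $Q\times Q$ whose value is within $\delta$ of the minimum. We apply Sherman's iteration to $r$.

**Algorithm.** Let $\Psi_1=r$. For $k=1,\dots,T$:

1. Find a $\delta$-minimizer $z^k$ of $\Psi_k$.
2. Find a $\delta$-minimizer $w^k$ of $\Psi_k-\Delta(z^k,\cdot)$.
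3. Set $\Psi_{k+1}=\Psi_k-\frac12\Delta(w^k,\cdot)$.

Let $(\bar p,\bar q)$ be the average of the $w^k$. Return $\bar p$ and $\tilde q=(1-\delta)\bar q$.

The last step gives weight $\delta$ to the scenario that favors the midpoint solution. This is what removes the dependence on the size of the intervals.

**Lemma 3.3.** *The pair $(\bar p,\tilde q)$ is an $\varepsilon$-certificate.*

*Proof.* Let $\Psi_k^*=\min\Psi_k$ and fix $z\in Q\times Q$. Lemma 3.2(a) gives

$$\Psi_k(w^k)+\Psi_k(z)+\Psi_k(z^k)\ge3\Psi_k^*+\Delta(w^k,z)+\Delta(z,z^k)+\Delta(z^k,w^k).$$

Steps 1 and 2 give

$$\Psi_k(z^k)\le\Psi_k^*+\delta,\qquad\Psi_k(w^k)\le\Psi_k(z)+\Delta(z,z^k)+\Delta(z^k,w^k)+\delta .$$

Combining these yields $\Psi_{k+1}(z)\ge\Psi_k^*-\delta$. Hence $\Psi_{T+1}\ge-T\delta$, that is,

$$f(\bar p,q)-f(p,\bar q)\le\frac{2r(p,q)}T+2\delta\qquad\text{for all }p,q\in Q.\tag{2}$$

Let $q$ maximize $f(\bar p,\cdot)$ and let $p$ minimize $f(\cdot,\tilde q)$. Since $1-\tilde q_i\ge\delta$,

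$$0\ge f(p,\tilde q)-f(0,\tilde q)\ge\ell\cdot p+\delta\,d\cdot p .$$

By Lemma 3.1(a), $d\cdot p\le1/\delta$. Now (1) gives $r(p,q)\le25(d\cdot p)\ln(1+n/\delta)+1$, so (2) implies

$$f(p,\bar q)\ge Reg(\bar p)-\tfrac\delta2\,d\cdot p-3\delta .$$

Lemma 3.1(b) compensates for the term in $d\cdot p$:

$$g(\tilde q)=(1-\delta)f(p,\bar q)+\delta f(p,0)\ge(1-\delta)Reg(\bar p)-3\delta .$$

By Lemma 3.1(c), this is at least $(1-7\delta)Reg(\bar p)\ge Reg(\bar p)/(1+\varepsilon)$. ∎

It remains to find the $\delta$-minimizers. We reduce this to two separable convex problems:

$$\text{(S1)}\qquad\min_{p\in Q}\ a\cdot p+24H(p),\qquad\text{where }a\cdot p\ge-T\text{ on }Q,$$

$$\text{(S2)}\qquad\min_{q\in Q}\ b\cdot q+\sum_i\sigma_iq_i^2,\qquad\text{where }\sigma\ge0\text{ and }\sum_i\sigma_i\le T .$$

**Theorem 3.4.** *For every feasible set and all intervals, an $\varepsilon$-certificate can be found by solving two instances of (P) and $O(\varepsilon^{-1}\log^2(2n/\varepsilon))$ problems of type (S1) or (S2), each within additive error $\delta/8$.*

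*Proof.* The two instances of (P) provide the normalization. For $w=(p_w,q_w)$, the linear part of $-\Delta(w,(p,q))$ is

$$\big(\ell+d\circ(\mathbf 1-q_w)\big)\cdot p+(\ell+d\circ p_w)\cdot q .$$

Each of the two terms is at least $-1$ by Lemma 3.1(a). Up to a constant, every function minimized by the algorithm therefore has the form $\Psi=r+a\cdot p+b\cdot q$, with $a\cdot p\ge-T$ and $b\cdot q\ge-T$ on $Q$.

Start at $(0,0)$, where the optimality gap is at most $2T$. In each round, minimize over $p$ with $q$ fixed and, separately, over $q$ with $p$ fixed. Keep the best of the two results and the current point.

The first problem is of type (S1). The current point satisfies $\Psi\le0$, so $24H(p)\le2T$. By (1), $\sum_i\sigma_i(p)\le H(p)+2\le T$, and the second problem is of type (S2).

Apply Lemma 3.2(b) with a minimizer $(p',q')$. It shows that a round reduces a gap $G$ to at most $\frac34G+\frac\delta8$. After $O(\log(T/\delta))$ rounds the gap is at most $\delta$. ∎

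## 4 Solving the Problems (S1) and (S2)

In this section the original interval bounds are integers of absolute value at most $W\ge1$. The notation $\tilde O$ hides factors polynomial in $\log(2nW/\varepsilon)$. Graphs have $n$ edges and no isolated nodes, and parallel edges are allowed. We may assume that $1/\varepsilon$ is an integer. Each method below returns points with a fixed common denominator, so all numbers have $O(\log(2nW/\varepsilon))$ bits.

### 4.1 Reduction to Few Linear Pieces

We return to the uncomplemented variables. Both (S1) and (S2) ask to minimize $\sum_i\phi_i(p_i)$ over $Q$. The $\phi_i$ are convex and $\Lambda$-Lipschitz on $[0,1]$, with $\Lambda$ polynomial in $nW/\varepsilon$. We use successive piecewise linear approximation, in the spirit of [11].

Let $K$ be a power of two. Let $p\in Q$ lie on the grid $K^{-1}\mathbb Z^n$; initially $p=x_{mid}$. Let $\tilde\phi_i\ge\phi_i$ be the linear interpolant of $\phi_i$ at $0$, $1$, $p_i$ and the points $p_i\pm2^j/K$ in $[0,1]$, where $j\ge0$. It has $O(\log K)$ pieces. For an optimal point $p^*$,

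$$\tilde\phi_i\Big(\frac{p_i+p_i^*}2\Big)\le\frac{\phi_i(p_i)+\phi_i(p_i^*)}2+\frac\Lambda K .$$

Indeed, if $|p_i^*-p_i|\ge1/K$, some interpolation point lies between $(p_i+p_i^*)/2$ and $p_i^*$, and convexity gives the inequality without the last term. Otherwise it follows from the Lipschitz bound.

Round all slopes down to multiples of $1/K$. This preserves convexity and changes each $\tilde\phi_i$ by at most $1/K$. If $p$ has optimality gap $G$, then a minimizer of the rounded function has gap at most $G/2+n(\Lambda+2)/K$.

With $K$ polynomial in $nW/\varepsilon$, it thus suffices to solve $\tilde O(1)$ piecewise linear problems, each with $\tilde O(1)$ pieces per element, provided that we obtain minimizers on the grid. For this we extend the two-copy constructions of [5]. We use the following results for networks with $m$ arcs and integer data of absolute value at most $B\ge2$.

- A minimum cost flow can be found in $m^{1+o(1)}\log^2B$ time with high probability [7].
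- If there is no negative cycle, shortest path distances can be found in $O(m\log^8m\log B)$ time with high probability [4].

Failure probabilities can be reduced by repetition.

### 4.2 The Assignment Problem

Here $Q$ is the perfect matching polytope of a bipartite graph. Replace each edge by one parallel arc for each linear piece. The capacity of the arc is the length of the piece, and its cost is the slope. By convexity, the cheapest arcs correspond to the first pieces. We obtain a minimum cost flow problem with unit supplies and demands. After scaling by $K$, its data are integral, and an integral optimum gives a minimizer on the grid.

### 4.3 The Shortest Path Problem

Let the graph be directed and let $\ell\ge0$. We declare an arc set feasible if it contains an $s$–$t$ path. This changes neither $val^*_c$ for $c\in\mathcal U$ nor $Z$, and discarding superfluous arcs from a solution never increases regret. Now $Q$ consists of the vectors in $[0,1]^n$ that dominate a unit $s$–$t$ flow.

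Replace $\tilde\phi_i(t)$ by $\min_{t\le t'\le1}\tilde\phi_i(t')$, which sets its negative slopes to zero. Find a minimum cost unit flow using parallel arcs as above. Then raise each coordinate to the smallest minimizer of the original $\tilde\phi_i$, if it lies below that point. The result is a minimizer over $Q$ and lies on the grid.

### 4.4 The Minimum $s$–$t$ Cut Problem

Again let the graph be directed and $\ell\ge0$, and declare every superset of a cut feasible. Thresholding node potentials shows that $Q$ consists of those $p\in[0,1]^n$ for which some $\pi\in[0,1]^V$ satisfies $\pi_s=1$, $\pi_t=0$ and $p_{vw}\ge\pi_v-\pi_w$ on all arcs.

Remove negative slopes as in Section 4.3. Up to a constant, the function of arc $e$ is then $\sum_k\gamma_{ek}(p_e-b_{ek})^+$, with $\gamma_{ek},b_{ek}\ge0$. For $\Gamma>\sum\gamma_{ek}$, consider

$$\min_{\pi\in\mathbb R^V}\ \sum_{e=(v,w)}\sum_k\gamma_{ek}(\pi_v-\pi_w-b_{ek})^++\Gamma(\pi_t-\pi_s+1)^+ .$$

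Every optimum has $\pi_s-\pi_t\ge1$, since otherwise raising $\pi_s$ would improve it. Shifting to $\pi_t=0$ and truncating to $[0,1]$ solves our problem.

The displayed problem is dual to a minimum cost circulation problem. Its arcs have capacities $\gamma_{ek}$ and costs $b_{ek}$, and there is an extra arc $(t,s)$ of capacity $\Gamma$ and cost $-1$. Distances in the residual network of an optimal circulation give optimal potentials on the grid.

Combining Sections 4.1–4.4 with Theorem 3.4 gives:

**Theorem 4.1.** *For the assignment problem, and for the shortest path and minimum $s$–$t$ cut problems in directed graphs with nonnegative costs, an $\varepsilon$-certificate can be computed with high probability in time $\tilde O(n^{1+o(1)}/\varepsilon)$.*

### 4.5 General Feasible Sets and the Minimum Spanning Tree Problem

We now use only a solver for (P), and we work in the normalized variables. The Frank–Wolfe method has error $O(\sum_i\sigma_i/k)$ on (S2) after $k$ calls [14], so $O(T/\delta)$ calls suffice.

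For (S1), divide by 24. We must minimize $F(p)=a\cdot p+H(p)$ within $\zeta=\delta/192$, where $a\cdot p\ge-T$ on $Q$. We add solutions to a list one at a time and update their costs lazily, as is done for tree packing in [6]. Set

$$\gamma=\frac{\zeta}{12(T+1)},\qquad\kappa=n\sum_id_i^2,\qquad k_0=\lceil3\kappa/\zeta\rceil,\qquad k_1=\lceil6T/\zeta\rceil\,k_0 .$$

The list starts with $k_0$ copies of the solution $0$. Let $p^k$ be its average when it has length $k$.

We maintain numbers $\lambda_i$ with $|\lambda_i-\ln(n\sigma_i(p^k))|\le\gamma$. To do so, we *refresh* $\lambda_i$ to accuracy $\gamma/2$ whenever $\sigma_i$ has changed by a factor exceeding $1+\gamma/2$ since the last refresh. For $k_0\le k<k_1$, we append an optimal solution $v^k$ for the costs $a+d\circ\lambda$. If no refresh has occurred, we reuse the previous solution.

**Lemma 4.2.** *We have $F(p^{k_1})\le\min F+\zeta$, and each coordinate is refreshed $O(\varepsilon^{-2}\log^2(2n/\varepsilon))$ times.*

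*Proof.* Let $p^*$ be optimal and $e_k=F(p^k)-F(p^*)$. Convexity and the choice of $v^k$ give

$$\nabla F(p^k)\cdot(v^k-p^k)\le-e_k+\gamma\,d\cdot(v^k+p^*).$$

The Hessian of $F$ is diagonal with entries at most $nd_i^2$. Since $p^{k+1}=p^k+(v^k-p^k)/(k+1)$, we get

$$(k+1)e_{k+1}\le ke_k+\gamma\,d\cdot(v^k+p^*)+\frac{\kappa}{2k_0}.$$

Sum over $k$, using $e_{k_0}\le T$ and $\sum_kv^k=k_1p^{k_1}$. This yields

$$e_{k_1}\le\frac\zeta3+\gamma\,d\cdot(p^{k_1}+p^*).$$

By (1), $d\cdot p\le F(p)+T+1$ on $Q$. Since $F(p^*)\le0$, we obtain $e_{k_1}\le\zeta/2+\gamma e_{k_1}$, and so $e_{k_1}\le\zeta$.

In step $k$, the quantity $\ln(n\sigma_i)$ decreases by at most $\ln((k+1)/k)$. It starts at $0$ and ends at most at $\ln(n(T+3))$. Its total variation is therefore at most

$$2\ln(k_1/k_0)+\ln(n(T+3))=O(\log(2n/\varepsilon)).$$

Each refresh accounts for variation $\Omega(\gamma)$. ∎

Apart from the first step, the solver is called only after a refresh. Hence:

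**Theorem 4.3.** *For every $\mathcal X\subseteq\{0,1\}^n$, an $\varepsilon$-certificate can be computed with $O(n\varepsilon^{-3}\log^4(2n/\varepsilon))$ calls to a solver for (P) that accepts costs of either sign.*

Steps without a refresh need not be executed individually. While $v_i^k$ stays constant, $kp_i^k$ is an affine function of $k$. The next refresh of coordinate $i$ is therefore found by solving a linear inequality. We keep these times in a priority queue, and reschedule a coordinate only when it is refreshed or when $v_i^k$ changes.

For spanning trees, a refresh changes one edge cost and thus $O(1)$ edges of the tree. A minimum spanning tree can be maintained deterministically under edge insertions and deletions in $O(\log^4n)$ amortized time [12]. Each refresh therefore costs $\tilde O(1)$ time. Each Frank–Wolfe step for (S2) costs $\tilde O(n)$ time. We conclude:

**Theorem 4.4.** *For the minimum spanning tree problem, an $\varepsilon$-certificate can be computed deterministically in time $\tilde O(n/\varepsilon^3)$.*

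## 5 Adapting the Scheme for Branch and Bound

At a node of a branch and bound tree, the decision is restricted to a nonempty set $\mathcal X'\subseteq\mathcal X$, while regret is still measured against $\mathcal X$. Let $Q'=\operatorname{conv}\mathcal X'$. As in Lemma 2.1, the best distribution bound for the node is

$$\min_{p\in Q'}Reg(p)=\max_{q\in Q}\min_{p\in Q'}f(p,q).$$

Normalize with a midpoint solution of $\mathcal X'$. Then Lemma 3.1(a) holds on $Q$, and parts (b) and (c) hold on $Q'$. The proofs in Section 3 use nothing more, so they apply to $Q'\times Q$, with (S1) solved over $Q'$ and (S2) over $Q$.

The running times of Section 4 carry over whenever $\mathcal X'$ is again a problem of the same type. This covers fixing edges of a tree or an assignment, fixing the sides of nodes in a cut, and fixing an initial segment of a path while excluding other arcs.

## 6 Limits

### 6.1 Exact Computation

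Linear programming reduces to zero-sum games [1] and to two-commodity flow [8, 13]. We show that it also reduces to the computation of $Z$, for each of the four problems. Consider the system

$$\text{(F)}\qquad Ax=b,\quad0\le x\le1,$$

where $A$ has $N$ nonzero entries and no zero row or column.

**Theorem 6.1.** *Fix one of the shortest path, minimum spanning tree, assignment and minimum $s$–$t$ cut problems. With $O(N)$ arithmetic operations on numbers of polynomial size, one can construct an instance with $O(N)$ edges and nonnegative rational interval bounds, together with a number $K$, such that $Z\le K$ if and only if (F) is feasible.*

Here we use the ordinary feasible sets, without supersets. An edge of *cost* $c$ has the interval $[c,c]$. We first show that such edges can be *forbidden* to the decision maker while remaining available in the definition of $val^*$.

Let $\ell\ge0$. Let $\mathcal X'\ne\emptyset$ be the set of solutions that avoid the forbidden edges, and let $Z'$ be the minimum regret of a lottery over $\mathcal X'$. Replace each forbidden edge of cost $c$ by two *twins* with interval $[c,M]$, where $M=4\sum_iu_i$. The twins are parallel for paths and trees, and in series for cuts.

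**Lemma 6.2.** *The new instance has $Z=Z'$.*

*Proof.* Lotteries over $\mathcal X'$ keep their regret, so $Z\le Z'$. By the minimax theorem, the old instance has a point $q\in Q$ with $f(x,q)\ge Z'$ for all $x\in\mathcal X'$. Split each forbidden coordinate of $q$ equally between its twins. The inequality persists for solutions without twins. A solution containing a twin satisfies

$$f(x,q)\ge M/2-\ell\cdot q\ge M/4\ge Z'.$$

Thus $g(q)\ge Z'$. ∎

*Proof of Theorem 6.1.* By Lemma 6.2, we may use forbidden edges.

Let (F) have $\nu$ variables and introduce complements $\bar x_k$. Split each equation into two inequalities of type $\ge$. Rewrite terms with negative coefficients using $x_k=1-\bar x_k$, and add the inequalities $x_k+\bar x_k\ge1$. In terms of $\rho=(x,\bar x)/\nu$, the system reads

$$\sum_iD_{ij}\rho_i\ge\beta_j\qquad(j=1,\dots,m),$$

where $D\ge0$ has $O(N)$ nonzero entries. If $\rho$ is a probability vector, the added inequalities force $x_k+\bar x_k=1$. Hence (F) is feasible if and only if some probability vector $\rho$ satisfies

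$$\omega(\rho):=\min_j\Big(\sum_iD_{ij}\rho_i-\beta_j\Big)\ge0 .$$

For paths and cuts, we construct instances with one permitted solution for each index $i$, such that the lottery $\rho$ has regret $K-\omega(\rho)$. Both constructions contain pairwise node-disjoint arcs $e_{ij}$ with intervals $[0,D_{ij}]$, one for each nonzero entry. Put $B=\max_j|\beta_j|$ and $L=2B+\sum_{ij}D_{ij}+1$.

*Shortest path.* For each $i$, join the arcs $e_{ij}$ into an $s$–$t$ *row path*, in increasing order of $j$. Its connecting arcs have cost at least $L$, chosen so that all row paths have the same upper cost $K_0$. For each $j$, join the arcs $e_{ij}$ into an $s$–$t$ *column path*, in increasing order of $i$. Its connecting arcs are forbidden. The first has cost $B-\beta_j$, and the others have cost $0$.

The permitted solutions are exactly the row paths. Under the costs $\ell+d\circ p$ of the lottery $\rho$, column path $j$ has length $B-\beta_j+\sum_iD_{ij}\rho_i<L$. Every path that is not a column path has length at least $L$. By Lemma 2.1, the regret is $K_0-B-\omega(\rho)$.

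*Assignment.* The graph just constructed is acyclic, also after inserting twins. Take a left copy of each node other than $t$ and a right copy of each node other than $s$. Represent each arc by an edge from its tail to its head. Join the two copies of each inner node at cost $0$. Perfect matchings correspond bijectively to $s$–$t$ paths, with equal costs in every scenario.

*Minimum cut.* Take two chains of nodes $s=r_0,r_1,\dots,r_{2\nu}=t$ and $s=c_0,c_1,\dots,c_m=t$. A *tie* is a pair of opposite arcs. Add the following.

- Forbidden ties of cost $0$ join the tail of $e_{ij}$ to $r_{i-1}$, its head to $r_i$, and each inner node $c_j$ to $s$. The arcs $(r_i,r_{i-1})$ are also forbidden and have cost $0$.
- Ties of cost $L$ join the tail of $e_{ij}$ to $c_{j-1}$ and its head to $c_j$.
- The arc $(c_{j-1},c_j)$ has cost $B-\beta_j$, and the arc $(r_{i-1},r_i)$ has cost $\tau_i\ge0$.

A permitted cut is determined by the first node $r_i$ on the sink side. It contains $e_{i'j}$, and likewise $(r_{i'-1},r_{i'})$, exactly when $i'=i$. Choose the $\tau_i$ so that all permitted cuts have the same upper cost $K_0$.

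Under $\ell+d\circ p$, the forbidden arcs are free, so the two chains can be cut independently. A minimum cut separates no tie of cost $L$, and its value is $\min_i\tau_i+B+\omega(\rho)$. The regret again has the required form.

*Spanning tree.* This case needs a different form of (F). We first construct an equivalent system

$$\sum_{j\in J_i}(2-\theta_{ij})t_j=b_i'\quad\text{for all }i,\qquad t\ge0,\tag{3}$$

in which $b_i'>1$, $0<\theta_{ij}<1$, and $\sum_{i:j\in J_i}\theta_{ij}=1$ for each $j$.

Scale each equation $\sum_{k\in J}a_kx_k=b_0$ of (F), with support $J$, so that $|a_k|\le1/2$. We may assume $|b_0|\le|J|/2$, as otherwise (F) is infeasible. Let $1/\eta$ be four times the number of equations, and let $t=(x,\bar x)$. For each equation and both signs, include the row

$$\sum_{k\in J}\big((2-\eta\pm\eta a_k)x_k+(2-\eta)\bar x_k\big)=(2-\eta)|J|\pm\eta b_0 .$$

If $x_k$ occurs in $n_k$ equations, also include

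$$(1+2\eta n_k)(x_k+\bar x_k)=1+2\eta n_k .$$

The latter rows force $\bar x=\mathbf 1-x$, and the former then reduce to $Ax=b$. In the column of $x_k$ or $\bar x_k$, the former rows contribute $2\eta n_k$ to the sum of the $\theta_{ij}$, and the latter row contributes $1-2\eta n_k$. Thus (3) has the stated properties, and its solutions satisfy $t\le1$.

For this construction set $D_{ij}=b_i'/(2-\theta_{ij})$. The graph has a root, a node $r_i$ for each row, and a node $v_{ij}$ for each $j\in J_i$. Join $v_{ij}$ to the root by two parallel edges with interval $[0,2D_{ij}]$, and to $r_i$ by an edge of cost $1$. For each $j$, connect the nodes $v_{ij}$ by a path of forbidden edges of cost $0$.

Consider a lottery $p$ over permitted trees. Let $y_{ij}$ be the total marginal of the two root edges at $v_{ij}$, and put $t_j=\min_iD_{ij}y_{ij}$. In the block of row $i$, a permitted tree has $|J_i|+1$ edges, at least one of which meets the root. Hence $\sum_jy_{ij}\ge1$ and

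$$u\cdot p=\sum_i(|J_i|+1)+\sum_{ij}(2D_{ij}-1)y_{ij}.$$

Under $\ell+d\circ p$, the path of column $j$ can be attached to the root at cost at most $t_j$, and each $r_i$ can be attached at cost $1$. Put $K=\sum_i(|J_i|+b_i'-1)$. Using $2D_{ij}-1=\theta_{ij}D_{ij}+b_i'-1$, we obtain

$$Reg(p)\ge K+\sum_{ij}\theta_{ij}(D_{ij}y_{ij}-t_j)+\sum_i(b_i'-1)\Big(\sum_jy_{ij}-1\Big).\tag{4}$$

All summands are nonnegative. If $Reg(p)\le K$, they all vanish, and $t$ solves (3).

Conversely, let $t$ solve (3) and put $y_{ij}=t_j/D_{ij}$, so that $\sum_jy_{ij}=1$. Take all edges of cost $1$ and one root edge in each block, choosing each root edge at $v_{ij}$ with probability $y_{ij}/2$. Contract the forbidden paths and consider the costs $\ell+d\circ p$. Since $t_j\le1$, every edge at column $j$ costs at least $t_j$. Every edge at $r_i$ costs $1$. Charging each nonroot node for its parent edge shows that the attachment above is a minimum spanning tree. So (4) holds with equality, and $Reg(p)=K$. ∎

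**Corollary 6.3.** *For each of the four problems, with nonnegative costs, $Z$ can be computed in strongly polynomial time if and only if linear programs can be solved in strongly polynomial time.*

*Proof.* By duality, linear programming reduces to solving systems $Ax=b$, $x\ge0$. Remove zero rows and clear denominators. Cramer's rule bounds basic solutions by $\prod_i(|b_i|+\sum_j|a_{ij}|)$, so rescaling turns the feasibility question into (F), which Theorem 6.1 decides. To find a solution, fix variables to zero as long as the system remains feasible, and finish by Gaussian elimination.

Conversely, each of the four nominal problems has a linear formulation of polynomial size; for trees see [17]. Dualizing the inner problem in $\min_p(u\cdot p-val^*_{\ell+d\circ p})$ gives a linear program of polynomial size for $Z$. ∎

### 6.2 Algorithms That Use Only the Nominal Problem

Two calls to a solver for (P) give $Reg(x_{mid})$, and $Reg(x_{mid})/2\le Z\le Reg(x_{mid})$. We show that any constant improvement requires linearly many calls. Thus Theorem 4.3 is optimal in $n$ up to logarithmic factors. The result applies in particular to double oracle methods. A related lower bound for general games, in a different oracle model, is given in [10].

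**Theorem 6.4.** *Fix $0<\varepsilon<1$. Suppose that a randomized algorithm knows the intervals, accesses $\mathcal X$ only through an exact solver for (P), and on every instance returns a number in $[Z/(2-\varepsilon),Z]$ with probability at least $2/3$. For sufficiently large $n$, it needs $\Omega(\varepsilon^4n)$ calls in the worst case.*

*Proof.* Let $N=n-2$, $\beta=\varepsilon/7$ and $k=\lfloor\beta^2N\rfloor$. The elements of $[N]=\{1,\dots,N\}$ have interval $[-1/N,\,1-1/N]$. Two further elements $e',e''$ have interval $[0,4]$. For $S\subseteq[N]$ and $e\in\{e',e''\}$, let $y^{S,e}=([N]\setminus S)\cup\{e\}$.

Choose $I\subseteq[N]$ by including each element independently with probability $\beta$. Let $\mathcal X_0$ consist of the singletons $\{i\}$ with $i\in I$, and of all $y^{S,e}$ with $|S|\le k$ or $|S|\ge N-k$. Let $\mathcal X_1$ contain in addition $y^{I,e'}$ and $y^{I,e''}$.

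*The two values differ.* With probability $1-o(1)$ we have $\beta N/2\le|I|\le2\beta N-1$. Direct calculation gives $f(\{i\},\{j\})\le1$ and

$$f(\{i\},y^{S,e})=1+\mathbf 1_{i\in S}-\frac{|S|+1}N .$$

The uniform lottery over the singletons shows $Z(\mathcal X_0)\le1+k/|I|\le1+2\beta$.

Let $q$ be the average of the two additional solutions of $\mathcal X_1$. Every feasible singleton $x$ has $f(x,q)\ge2-2\beta$. Every other solution contains $e'$ or $e''$ and has $f(x,q)\ge2$, because $\ell\le0\le u$. Hence

$$Z(\mathcal X_1)\ge2-2\beta>(2-\varepsilon)Z(\mathcal X_0),$$

and no answer is correct for both instances.

*A call rarely distinguishes them.* Let the solver break ties in a fixed order, in favor of $\mathcal X_0$. The answers to a query $c$ can then differ only if $c(I)>c(S)$ for all $S$ with $|S|\le k$ or $|S|\ge N-k$.

Let $\theta_+$ and $\theta_-$ be the positive parts of the $k$-th largest entries of $c$ and $-c$ on $[N]$. Let $c'$ be $c$ truncated to $[-\theta_-,\theta_+]$. Since

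$$\max_{|S|\le k}c(S)=k\theta_++\sum_{i\in[N]}(c_i-\theta_+)^+,$$

different answers imply $c'(I)>k\theta_+$. Applying the same argument to $-c$ and to complements gives $c'([N]\setminus I)<-k\theta_-$. With $\theta=\theta_++\theta_-$ and $\mu=\beta k/2$, it follows that

$$\sum_{i\in[N]}c_i'(\mathbf 1_{i\in I}-\beta)>2\mu\theta .\tag{5}$$

This is impossible if $\theta=0$.

Run the algorithm on $\mathcal X_0$ and reveal $I$ gradually. To answer a query, scan $[N]$ in increasing order of cost until a member of $I$ is found. This reveals at most $1/\beta$ new coordinates in expectation. If there are at most $\beta\mu/10$ calls, then with probability at least $9/10$, at most $\mu$ coordinates are revealed in total.

Consider a query made when at most $\mu$ coordinates have been revealed. These contribute at most $\mu\theta$ to (5). The others are still independent, so Hoeffding's inequality bounds the conditional probability of (5) by $\exp(-2\mu^2/N)$. This is exponentially small in $N$.

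With the same random bits, the runs on $\mathcal X_0$ and $\mathcal X_1$ therefore coincide with probability at least $9/10-o(1)$. But both runs are correct with probability at least $1/3$, a contradiction. Hence more than $\beta\mu/10=\Omega(\varepsilon^4n)$ calls are needed. ∎

## 7 Conclusions and Further Research

For the four network problems of [5], the best bound obtainable from any distribution can be approximated to any fixed relative accuracy in almost-linear time, under the assumptions of Section 4. The same computation gives a near-optimal randomized decision. Computing the bound exactly is as hard as linear programming. For general feasible sets given by a nominal solver, 2 is exactly the best constant factor attainable with a sublinear number of calls.

These results do not improve the worst-case ratio for deterministic solutions, since $Z$ can equal $OPT/2$. The running times are theoretical, and we have not tested the scheme. A natural next step is to implement it with a practical flow solver inside branch and bound. It also remains open whether the dependence on $\varepsilon$ for spanning trees can be reduced to $1/\varepsilon$.
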